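# NEAR-TIGHT BOUNDS ON THE LENGTH OF BINARY HASHES WHOSE INNER PRODUCTS APPROXIMATE THE LAPLACIAN KERNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Binary hashes let a kernel machine compute its kernel matrix by counting XORs. For the Laplacian kernel on $n$ points, $O(\varepsilon^{-2}\log n)$ random bits per point give entrywise error $\varepsilon$. We ask how much shorter the hashes can be if they are optimized for the data set, while the kernel estimate remains linear in their Hamming distance. For worst-case data of unrestricted dimension and $\varepsilon=n^{-\alpha}$, with any fixed $\alpha>0$, we prove that the optimal length is $\min\{\varepsilon^{-2},n/\varepsilon\}\cdot n^{o(1)}$. For fixed $\alpha>1$ it is $\Theta(n/\varepsilon)$. Thus the exponent of random hashing cannot be improved until the hashes have about $n^2$ bits, although $n$ real features reproduce the kernel matrix exactly. The proof uses pairwise kernel values to run parity tests on the individual bits of an unknown hash.

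***Index Terms*—** Laplacian Kernel, Binary Hashing, Lower Bounds, Discrepancy, Low-Degree Tests

## 1. INTRODUCTION AND RELATED WORK

Random features replace a non-linear kernel by an inner product [2], and one-bit quantization turns that inner product into a Hamming distance [3, 4]. Jiménez, Elizalde and Raj [1] developed this approach for the Laplacian kernel, using Cauchy projections followed by a square wave. Their expected inner product, called the Series kernel, lies between $8/\pi^2$ and $1$ times the Laplacian kernel. They showed that $M=O(\varepsilon^{-2}\log n)$ bits keep all inner products of $n$ points within $\varepsilon$ of their expectations.

The bias can be removed by known methods. The Laplacian kernel is the collision probability of a random partition [2, 6, 7], and a random sign on each cell gives an unbiased bit [5]. The remaining issue is the length $M$. The accuracy reported in [1] is still rising at $M=2^{16}$, on a data set of a few thousand audio segments. The regime $M\gg n$ is therefore relevant, and one may hope that hashes fitted to the data do much better there.

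Existing lower bounds do not settle this. Bounds for binary embeddings appear in [8, 9], and the closest result is due to Alon and Klartag [10]. For $2/\sqrt n\le\varepsilon\le0.1$, they show that storing the squared distances of $n$ points in the Euclidean unit ball within $\varepsilon$ takes $\Omega(\varepsilon^{-2}\log(2+\varepsilon^2n))$ bits per point. This transfers to the Laplacian kernel, because finite Euclidean sets embed isometrically in $\ell_1$. However, the bound stops growing at order $n$. No argument that ignores the decoder can go beyond $O(n\log(1/\varepsilon))$, since each point could store its index and its row of the kernel matrix. Quadratic lower bounds are known for two related exact problems: isometric embedding in $\ell_1$ [11] and pairwise independent sample spaces [12].

In this paper we prove a lower bound that uses the decoder. It applies to every binary code, including data-dependent ones, whose kernel estimate is linear in the Hamming distance. In the worst case, the exponent in $\varepsilon^{-2}$ remains optimal down to $\varepsilon\approx1/n$, and below that the right order is $n/\varepsilon$. To our knowledge these lower bounds are new. The matching upper bound follows from known discrepancy results [13, 14].

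The proof draws on three known ideas: constraining cuts by tight negative-type inequalities [15], linearity and Reed–Muller tests [16, 17], and Maurey's sampling argument [18]. The obstacle specific to the kernel is its curvature. At distances of order $\delta$, exponentiation loosens a tight triangle inequality by about $\delta^2$, which can be far larger than $\varepsilon$. We build tests that it loosens only by $\delta^{k+1}$, for any chosen $k$.

Section 2 describes the model and the hard data sets. Section 3 states the results, Section 4 discusses their scope, and Section 5 concludes.

## 2. METHODS

This section defines the hashes we consider and constructs data on which all of them are long. Complete proofs are in the Appendix. Logarithms are in base 2, and $C$ denotes an absolute constant that may differ between statements.

### 2.1. Hashes with a Linear Decoder

We absorb the bandwidth into the data and write $K(\mathbf x,\mathbf y)=\exp(-\|\mathbf x-\mathbf y\|_1)$.

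**Definition.** A *hash of length* $M$ for a finite set $X\subset\mathbb R^N$ consists of arbitrary *bits* $Q_1,\dots,Q_M:X\to\{0,1\}$ and weights $w_1,\dots,w_M\ge0$. Its estimate is

$$\hat K(\mathbf x,\mathbf y)=1-2\sum_{i=1}^M w_i\,\big(Q_i(\mathbf x)\oplus Q_i(\mathbf y)\big).\tag{1}$$

It has *error* $\varepsilon$ if $|\hat K-K|\le\varepsilon$ on $X\times X$. It is *uniform* if all weights equal a common value $w$.

The decoder of [1] is the uniform case with $w=1/M$, where (1) is the normalized inner product of two sign vectors.

Let $M_{\rm unif}(n,\varepsilon)$ be the length of the shortest uniform hash of error $\varepsilon$, maximized over all sets of at most $n$ points in any dimension. Define $M_{\rm wt}(n,\varepsilon)$ in the same way with arbitrary nonnegative weights. Throughout, put

$$m=\min\{n,1/\varepsilon\}.$$

**Proposition 1.** For $n\ge2$ and $0<\varepsilon\le1/2$,

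$$M_{\rm unif}(n,\varepsilon)\le C\,\frac m\varepsilon\log(2+n\varepsilon),\qquad M_{\rm wt}(n,\varepsilon)\le C\,m^2\log(2+n\varepsilon).$$

The first bound is attained with $w=1/M$.

### 2.2. Testing a Bit through Kernel Values

Let $G=\mathbb F_2^r$, $q=2^r$ and $N=q^2$. Fix $0<\delta\le1$ and a set $S\subseteq G\times G$. Each function $f:G\times G\to\{0,1\}$ defines a point $\mathbf z_f\in\mathbb R^N$ with coordinates

$$\mathbf z_f(a,b)=\frac\delta N\,1_S(a,b)\,f(a,b).$$

For $x,y\in G$, let $\mathbf p_x$ and $\mathbf p'_y$ be the points defined by $f(a,b)=\langle a,x\rangle$ and $f(a,b)=\langle b,y\rangle$, with inner products modulo 2. The distances between these two families encode the Fourier transform of $1_S$. We now add points that restrict how a bit can behave on each family.

**Definition.** Fix $j,\ell\ge1$ and $x_1,\dots,x_\ell\in G$, and let $\Omega=\mathbb F_2^\ell\setminus\{0\}$. For $Z\subseteq\Omega$, let $\mathbf z_Z$ be the point defined by

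$$f(a,b)=1\big[(\langle a,x_1\rangle,\dots,\langle a,x_\ell\rangle)\in Z\big].$$

For $t\in\mathbb F_2^\ell$, put $Y_t=\{\omega\in\Omega:\langle\omega,t\rangle=1\}$, so that $\mathbf z_{Y_t}=\mathbf p_{t_1x_1+\dots+t_\ell x_\ell}$.

The *left test of degree $j$ on* $(x_1,\dots,x_\ell)$ consists of all points $\mathbf z_{Y_t}$ and all points $\mathbf z_Z$ with $|Z|\le j$. A bit $Q_i$ *passes* if $t\mapsto Q_i(\mathbf z_{Y_t})$ is a polynomial of degree at most $j$ over $\mathbb F_2$. The *right test* uses $b$ and $\mathbf p'$ in place of $a$ and $\mathbf p$.

The set $\Omega$ has at most $2^{j\ell}$ subsets of size at most $j$, so a test has at most $2^{j\ell+1}$ points.

**Proposition 2.** If a hash has error $\varepsilon$ on the points of such a test, then the bits that fail it have total weight at most

$$2^{7j\ell}\,(\varepsilon+\delta^{j+1}).$$

Accuracy on pairs thus enforces parity relations among many points. Raising the degree weakens the relations, but it suppresses the effect of curvature.

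### 2.3. The Hard Data Sets

Given an integer $k\ge1$, a large $n$ and $\varepsilon\le n^{-1-1/k}$, set

$$L=3k^2,\qquad \Lambda=2^{7kL+12}.$$

Let $q$ be the largest power of $2^L$ with $\Lambda q\le n$, and take $\delta=\Lambda q\varepsilon$.

Divide the $r$ coordinates of $G$ into $L$ equal blocks. Write $x=x^{(1)}+\dots+x^{(L)}$, where $x^{(i)}$ is supported on block $i$. The *base* $\mathcal B\subseteq G$ is the set of vectors that are nonzero on at most $k$ blocks. Put $B=|\mathcal B|$.

**Definition.** The data set $X_S$ consists of one point at $\ell_1$ distance 2 from the origin, together with the points of the following tests, each taken on both the left and the right:

- **(T1)** For every $x\in G$, the test of degree $k$ on $(x^{(1)},\dots,x^{(L)})$.
- **(T2)** For every nonzero $x\in\mathcal B$, the test of degree 1 on $(e,x+e)$, where $e$ is the unit vector at the first nonzero coordinate of $x$.

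The number of points is at most $2q\cdot2^{kL+1}+16B+1\le\Lambda q\le n$.

The two kinds of tests have different roles. The tests (T1) are accurate enough that each bit can be reconstructed from its values on the small base, with little effect on $\hat K$. The tests (T2) are less accurate, but they are few, and they force most of the weight onto linear functions. A linear bit accounts for just one element of $S$, so a typical $S$ requires order $N$ different bits.

## 3. RESULTS

Our main result concerns errors slightly below $1/n$ or smaller.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $k\ge1$ be an integer, $n\ge2^{Ck^3}$ and $0<\varepsilon\le n^{-1-1/k}$. Then there is a set of at most $n$ points, in dimension at most $n^2$, for which:

(a) every hash of error $\varepsilon$ has length $M\ge2^{-Ck^3}n^2$;

(b) every uniform hash of error $\varepsilon$ has $w\le2^{Ck^3}\varepsilon/n$ and $M\ge2^{-Ck^3}n/\varepsilon$.

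Together with Proposition 1, this gives

$$M_{\rm unif}(n,\varepsilon)=\Theta(n/\varepsilon),\qquad M_{\rm wt}(n,\varepsilon)=\Theta(n^2)$$

for $\varepsilon\le n^{-1-c}$ and large $n$. Here $c>0$ is any fixed number, and the implied constants depend only on $c$.

Letting $k$ grow slowly covers the remaining errors.

**Theorem 2.** If $m=\min\{n,1/\varepsilon\}$ exceeds an absolute constant, then

$$M_{\rm unif}(n,\varepsilon)\ge\frac m\varepsilon\,2^{-C(\log m)^{3/4}},\qquad M_{\rm wt}(n,\varepsilon)\ge m^2\,2^{-C(\log m)^{3/4}}.$$

In particular, as $\varepsilon\to0$, some set of at most $1/\varepsilon$ points already requires $\varepsilon^{-2+o(1)}$ bits per point, even with optimized weights. A bound that holds for arbitrary decoders needs about $\varepsilon^{-2}$ points to reach this length.

Theorem 1(b) also says that the unit in which a uniform hash counts must be about $n$ times finer than the desired error. This has a consequence that does not mention kernels.

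**Corollary 1.** For every $n$-point $\ell_1$ metric there are binary strings whose Hamming distances match it within an additive $O(n)$. For large $n$, some $\ell_1$ metric on at most $n$ points forces additive error $\Omega(n)$, whatever the length of the strings.

## 4. DISCUSSION

Table 1 compares the bounds when $\varepsilon=n^{-\alpha}$.

| Representation | $0<\alpha\le\frac12$ | $\frac12\le\alpha\le1$ | $\alpha\ge1$ |
|---|---|---|---|
| Independent unbiased bits, Hoeffding bound as in [1] | $2\alpha$ | $2\alpha$ | $2\alpha$ |
| Best code with an arbitrary decoder, via [10] | $2\alpha$ | $1$ | $1$ |
| Best uniform hash (this paper) | $2\alpha$ | $\mathbf{2\alpha}$ | $\mathbf{1+\alpha}$ |
| Best weighted hash (this paper) | $2\alpha$ | $\mathbf{2\alpha}$ | $\mathbf 2$ |

**Table 1.** An entry $\beta$ means $n^{\beta+o(1)}$ bits per point in the worst case. Bold entries rest on the new lower bounds.

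For $\alpha\le1$, neither fitting the bits to the data nor reweighting them improves the exponent of random hashing. For $\alpha>1$, fitting the bits does improve it, and Proposition 1 gives the optimal order.

The table also limits the storage advantage of one-bit features. A factorization of the kernel matrix gives $n$ real features, and rounding each to $O(\log(n/\varepsilon))$ bits preserves inner products within $\varepsilon$. For every $\alpha>1/2$, this is polynomially shorter in the worst case than any hash of the form (1).

The lower bounds have three limitations:

- They concern the decoder (1). They do not cover negative weights or non-linear functions of the Hamming distance.
- They concern the Laplacian kernel itself. The Series kernel of [1] is a heavy-tailed mixture of bandwidths, and our proof of Proposition 2 does not apply to it.
- They are worst-case and asymptotic, with large constants. They make no numerical prediction about classification accuracy on acoustic data.

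## 5. CONCLUSIONS

We determined the worst-case exponent of the hash length needed to approximate a Laplacian kernel matrix with a linear XOR decoder, at every polynomial accuracy. The rate $\varepsilon^{-2}$ persists, up to subpolynomial factors, until $\varepsilon\approx1/n$, where it gives way to $n/\varepsilon$. The bounds match up to constants when $\varepsilon\le n^{-1-c}$ for fixed $c>0$. Whether the subpolynomial loss in Theorem 2 can be removed remains open.

## APPENDIX: PROOFS

Write $h_i=(-1)^{Q_i}$, so that

$$\hat K(\mathbf x,\mathbf y)=1-\sum_iw_i\big(1-h_i(\mathbf x)h_i(\mathbf y)\big).$$

We use the following standard unbiased bit, a parity version of the Poisson partitions in [6, 7]. For each coordinate, choose a bounded interval containing that coordinate of every data point. On each interval, independently, place thresholds according to a Poisson process of intensity $1/2$. Let $h^*(\mathbf x)$ be $(-1)$ raised to the number of thresholds lying below the corresponding coordinate of $\mathbf x$. The number of thresholds separating $\mathbf x$ from $\mathbf y$ is Poisson with mean $\|\mathbf x-\mathbf y\|_1/2$. Hence

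$$\mathbb E\,h^*(\mathbf x)h^*(\mathbf y)=K(\mathbf x,\mathbf y).\tag{2}$$

### A. Proof of Proposition 1

By (2), the kernel matrix is a convex combination of matrices $hh^\top$ with $h\in\{\pm1\}^X$. We regard these as vectors in $[-1,1]^D$ with $D=n^2$, and apply the usual halving argument (see [14]).

Spencer's theorem [13], with its standard extension to $t>D$ (see [14]), states that any $t$ vectors in $[-1,1]^D$ have a signed sum of sup norm at most $C\sigma(t)$, where

$$\sigma(t)=\sqrt{\min\{t,D\}\,\log(2+D/t)}.$$

Given matrices $V_1,\dots,V_{2t}$ of the form $hh^\top$, apply this to the vectors $(V_{2i-1}-V_{2i})/2$. The signs select one matrix from each pair. The average of the selected matrices differs from the original average by at most $C\sigma(t)/t$ in each entry.

For large $J$, an average of $2^JM$ matrices approximates the convex combination as closely as we wish. Halve this list $J$ times. Since $\sigma(2^jM)\le2^{j/2}\sigma(M)$, the errors are bounded by a geometric series. We obtain $M$ matrices whose average has entrywise error

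$$O\big(\sigma(M)/M\big).\tag{3}$$

This average is the estimate of a uniform hash with $w=1/M$.

Let $C'$ be a large constant. If $\varepsilon\le1/n$, take $M=\lceil C'n/\varepsilon\rceil\ge D$, for which (3) is $O(n/M)$. If $\varepsilon>1/n$, take $M=\lceil C'\varepsilon^{-2}\log(2+n\varepsilon)\rceil$ and use $\log(2+D/M)\le2\log(2+n\varepsilon)$. In both cases the error is at most $\varepsilon$.

For $\varepsilon>1/n$, the weighted bound follows from the uniform one. For $\varepsilon\le1/n$, Carathéodory's theorem gives an exact weighted hash of length at most $\binom n2+1$. ∎

### B. Proof of Proposition 2

We treat a left test, as the right test is symmetric. For a real function $F$ on subsets of $\Omega$, define

$$\Delta_ZF=\sum_{Z'\subseteq Z}(-1)^{|Z\setminus Z'|}F(Z'),\qquad R_t(F)=F(Y_t)-\sum_{Z\subseteq Y_t,\ |Z|\le j}\Delta_ZF.$$

We can write $R_t(F)=\sum_Zc_ZF(Z)$, where only sets belonging to the test occur. The coefficients are integers and satisfy

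$$\sum_Z|c_Z|\le1+2^j2^{j\ell}\le\beta:=2^{j(\ell+1)+1}.$$

Suppose $F(Z)$ depends only on $Z\cap U$ for some $U$ with $|U|\le j$. Then $\Delta_ZF=0$ unless $Z\subseteq U$. The Möbius inversion formula $F(Y)=\sum_{Z\subseteq Y}\Delta_ZF$ then gives $R_t(F)=0$. In particular, taking $F=1$ shows that $\sum_Zc_Z=0$.

We view a function $h$ of points as the function $Z\mapsto h(\mathbf z_Z)$. Construct $h^*$ using the interval $[0,\delta/N]$ in each coordinate. The total number $P$ of thresholds is Poisson with mean $\delta/2$, so

$$\Pr(P>j)\le\mathbb E\binom P{j+1}\le\delta^{j+1}.$$

Let $U$ be the set of nonzero vectors $(\langle a,x_1\rangle,\dots,\langle a,x_\ell\rangle)$ arising from coordinates $(a,b)$ that receive a threshold. Then $|U|\le P$, and $h^*(\mathbf z_Z)$ depends only on $Z\cap U$. So $R_t(h^*)=0$ when $P\le j$, and $|R_t(h^*)|\le\beta$ always. By (2),

$$\sum_{Z,Z'}c_Zc_{Z'}K(\mathbf z_Z,\mathbf z_{Z'})=\mathbb E\,R_t(h^*)^2\le\beta^2\delta^{j+1}.$$

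The estimate $\hat K(\mathbf x,\mathbf y)$ differs from $\sum_iw_ih_i(\mathbf x)h_i(\mathbf y)$ by a constant. Since $\sum_Zc_Z=0$, it follows that

$$\sum_iw_iR_t(h_i)^2=\sum_{Z,Z'}c_Zc_{Z'}\hat K(\mathbf z_Z,\mathbf z_{Z'})\le\beta^2(\varepsilon+\delta^{j+1}).$$

Each $R_t(h_i)$ is an integer. Therefore the bits with $R_t(h_i)\ne0$ for some $t$ have total weight at most

$$2^\ell\beta^2(\varepsilon+\delta^{j+1})\le2^{7j\ell}(\varepsilon+\delta^{j+1}).$$

For every other bit, $Q_i=(1-h_i)/2$ satisfies $R_t(Q_i)=0$ for all $t$. This is the integer identity

$$Q_i(\mathbf z_{Y_t})=\sum_{|Z|\le j}\Delta_ZQ_i\prod_{\omega\in Z}1[\omega\in Y_t].$$

Modulo 2, each factor $1[\omega\in Y_t]$ equals the linear form $\langle\omega,t\rangle$. The right side is therefore a polynomial of degree at most $j$ in $t$, and the bit passes. ∎

### C. Proof of Theorem 1

**Parameters.** The choices in Section 2.3 give $n/2^L<\Lambda q\le n$. Consequently

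$$\delta\le n\varepsilon\le n^{-1/k},\qquad \delta^{k+1}\le\delta/n\le\varepsilon,\qquad \varepsilon/\delta<2^L/n.$$

Also $B\le L^kq^{k/L}\le L^kn^{1/(3k)}$. Put $\eta=2^{15}B(\varepsilon+\delta^2)$. Then

$$\frac{\eta\sqrt{200B}}\delta\le2^{19}B^{3/2}(2^L+1)\,n^{-1/k}\le2^{20+L}L^{3k/2}n^{-1/(2k)}.$$

For $n\ge2^{Ck^3}$ with $C$ large, we therefore have

$$\delta\le\frac1{100},\qquad q\ge100,\qquad \eta\sqrt{200B}\le\frac\delta{400}.\tag{4}$$

Since $B\le q$, we also have $N\ge100B$.

Fix $S$ and a hash of error $\varepsilon$ on $X_S$. The origin $\mathbf p_0=\mathbf p'_0$ belongs to $X_S$. Complementing a bit does not change $\hat K$, so we may assume that every $Q_i$ vanishes at the origin.

For functions on $G\times G$, let $\|\cdot\|_2$ be the norm with respect to the uniform probability measure. The characters $\chi_{ab}(x,y)=(-1)^{\langle a,x\rangle+\langle b,y\rangle}$ form an orthonormal basis.

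**Step 1: reconstructing each bit from the base.** Any assignment of values to the vectors of Hamming weight at most $k$ in $\mathbb F_2^L$ extends to a unique multilinear polynomial of degree at most $k$. Indeed, the linear system for its coefficients is triangular with unit diagonal.

Let $u:\mathcal B\to\mathbb F_2$ and $x\in G$. Take the polynomial that agrees with $t\mapsto u(t_1x^{(1)}+\dots+t_Lx^{(L)})$ on vectors of weight at most $k$, and let $\tilde u(x)$ be its value at $(1,\dots,1)$. If $u$ is the restriction of a linear function on $G$, then $\tilde u$ is that linear function.

For $x,y\in\mathcal B$, put $u_i(x)=Q_i(\mathbf p_x)$ and $v_i(y)=Q_i(\mathbf p'_y)$. On $G\times G$, define

$$\zeta_i(x,y)=(-1)^{\tilde u_i(x)+\tilde v_i(y)},\qquad \Phi=1-\sum_iw_i(1-\zeta_i).$$

Fix $(x,y)$. If bit $i$ passes the left test (T1) at $x$ and the right test (T1) at $y$, then $\zeta_i(x,y)=h_i(\mathbf p_x)h_i(\mathbf p'_y)$. By Proposition 2 and $\delta^{k+1}\le\varepsilon$, the other bits have total weight at most $4\cdot2^{7kL}\varepsilon$. Each such bit changes the sum by at most twice its weight. Adding the error of the hash, we obtain for all $x,y\in G$

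$$|\Phi(x,y)-K(\mathbf p_x,\mathbf p'_y)|\le9\cdot2^{7kL}\varepsilon=\frac9{4096}\cdot\frac\delta q\le\frac\delta{400q}.\tag{5}$$

**Step 2: linear bits.** Call a bit *regular* if it passes all tests (T2). A regular bit satisfies $u_i(x)=u_i(e)+u_i(x+e)$ for every nonzero $x\in\mathcal B$, with $e$ as in (T2). The vector $x+e$ lies in $\mathcal B$ and has smaller Hamming weight. By induction, $u_i$ is the restriction of a linear function, and the same holds for $v_i$.

Thus $\zeta_i=\chi_{ab}$ for some pair $(a,b)$, which we call the *type* of the bit. Let $T$ be the set of types other than $(0,0)$ that occur among the regular bits.

There are at most $2B$ tests (T2). By Proposition 2 with $j=1$ and $\ell=2$, the irregular bits have total weight at most $\eta$. Put

$$\Psi=\sum_{i\text{ irregular}}w_i\zeta_i.$$

The Fourier coefficients of $\Phi-\Psi$ vanish outside $T\cup\{(0,0)\}$.

**Step 3: a short description of the irregular bits.** Let $\mathcal D$ consist of the zero function and all functions $(-1)^{\tilde u(x)+\tilde v(y)}$ with $u,v:\mathcal B\to\mathbb F_2$. Then $|\mathcal D|\le4^B+1\le8^B$. Moreover, $\Psi/\eta$ is the mean of a probability distribution on $\mathcal D$.

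Take $s=\lfloor N/(100B)\rfloor\ge N/(200B)$. The average of $s$ independent samples from this distribution has expected squared distance at most $1/s$ from $\Psi/\eta$.

Let $\mathcal N$ be the set of all functions equal to $\eta$ times an average of $s$ members of $\mathcal D$, with repetition allowed. By (4), some $\Psi'\in\mathcal N$ satisfies

$$\|\Psi-\Psi'\|_2\le\frac\eta{\sqrt s}\le\frac\delta{400q}.\tag{6}$$

The set $\mathcal N$ depends on neither $S$ nor the hash, and $|\mathcal N|\le8^{Bs}\le2^{0.03N}$.

**Step 4: recovering $S$.** Define

$$\theta=\frac{\delta|S|}{2N},\qquad F_S=\frac\delta{2N}\sum_{(a,b)\in S}\chi_{ab}.$$

Then

$$\|\mathbf p_x-\mathbf p'_y\|_1=\theta-F_S(x,y),\qquad |F_S|\le\theta\le\frac\delta2,\qquad \|F_S\|_2\le\frac\delta{2q}.$$

The function $\tau\mapsto e^{\tau-\theta}-e^{-\theta}-\tau$ vanishes at 0, and its derivative has absolute value at most $\delta$ on $[-\theta,\theta]$. Hence

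$$|K(\mathbf p_x,\mathbf p'_y)-e^{-\theta}-F_S(x,y)|\le\delta\,|F_S(x,y)|.$$

Combining this with (4), (5) and (6) gives

$$\big\|F_S+e^{-\theta}-(\Phi-\Psi)-\Psi'\big\|_2\le\frac{\delta^2}{2q}+\frac{2\delta}{400q}\le\frac\delta{100q}.$$

Let $\psi_{ab}$ be the Fourier coefficients of $\Psi'$. Parseval's identity and Step 2 yield

$$\sum_{(a,b)\notin T\cup\{(0,0)\}}\Big(\frac\delta{2N}1_S(a,b)-\psi_{ab}\Big)^2\le\frac{\delta^2}{10^4N}.$$

Put $S'=\{(a,b):\psi_{ab}\ge\delta/(4N)\}$, a set determined by $\Psi'$ alone. Every element of $S\triangle S'$ outside $T\cup\{(0,0)\}$ contributes at least $\delta^2/(16N^2)$ to the sum. Therefore

$$|S\triangle S'|\le|T|+1+0.0016N.$$

If $|T|\le N/10$, then $S$ is within Hamming distance $N/8$ of one of at most $2^{0.03N}$ fixed sets. The binary entropy of $1/8$ is less than $0.55$, so at most $2^{0.58N}$ sets $S$ have this property.

Choose $S$ without this property. Then every hash of error $\varepsilon$ on $X_S$ satisfies

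$$M\ge|T|>\frac N{10}\ge\frac{n^2}{10\cdot4^L\Lambda^2}.$$

Since $L=3k^2$ and $\Lambda=2^{21k^3+12}$, this proves (a).

**Step 5: uniform hashes.** We have $1-K(\mathbf p_x,\mathbf p'_y)\le\delta$, so (5) gives, pointwise,

$$\sum_iw_i(1-\zeta_i)=1-\Phi\le2\delta.$$

Average this over $G\times G$. Every term is nonnegative, and a regular bit of nonzero type contributes exactly its weight. For a uniform hash this gives $w|T|\le2\delta$, and hence

$$w\le\frac{20\delta}N=\frac{20\Lambda\varepsilon}q\le20\cdot2^L\Lambda^2\,\frac\varepsilon n.$$

Finally, compare the origin with the point at distance 2. Since $\varepsilon\le\delta\le1/100$, we have

$$1-2wM\le e^{-2}+\varepsilon\le\tfrac12.$$

Thus $M\ge1/(4w)$, which proves (b). ∎

### D. Proof of Theorem 2

Let $k=\lfloor(\log m)^{1/4}\rfloor$ and $n'=\lfloor m^{k/(k+1)}\rfloor$. Then $n'\le n$ and

$$\varepsilon\le1/m\le(n')^{-1-1/k}.$$

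For large $m$ we also have $n'\ge2^{k^4/2-1}\ge2^{Ck^3}$, where $C$ is the constant of Theorem 1. So that theorem applies with $n'$ in place of $n$. Both bounds now follow from

$$k^3\le(\log m)^{3/4},\qquad n'\ge\tfrac12\,m\,2^{-(\log m)^{3/4}}.\qquad∎$$

### E. Proof of Corollary 1

A finite $\ell_1$ metric $\rho$ is a nonnegative combination of cut metrics [15]. For all sufficiently large $M$, the matrix with entries $1-2\rho(\mathbf x,\mathbf y)/M$ is therefore a convex combination of matrices $hh^\top$, with the leftover weight on the constant $h$. Taking also $M\ge n^2$, the bound (3) gives $M$-bit strings whose Hamming distances are within $O(n)$ of $\rho$.

For the lower bound, apply Theorem 1 with $k=1$ and $\varepsilon=n^{-2}$, and put $w=2^{C+1}\varepsilon/n$. By (2), $\rho=(1-K)/(2w)$ is an $\ell_1$ metric on the resulting data set. Suppose some binary strings had Hamming distances within $\varepsilon/(2w)=n/2^{C+2}$ of $\rho$. They would form a uniform hash with weight $w$ and error $\varepsilon$. This contradicts the bound $w\le2^C\varepsilon/n$ in Theorem 1(b). ∎
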